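# The Number of Discoveries before the *k*th Acceptance in Fixed Sequence Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Lynch, Guo, Sarkar and Finner proposed a procedure that tests ordered hypotheses until the $k$th acceptance and controls the false discovery rate (FDR) at level $\alpha$ under independence. We ask how many discoveries any procedure with these two properties can make. We consider a long run of false null hypotheses with independent $p$-values, whose common distribution function is concave with slope $\lambda\in(0,\alpha)$ at one. On such a run their procedure makes $O(k)$ discoveries.

If the critical values are deterministic non-decreasing functions of the number of earlier rejections, at most $k^{\gamma+o(1)}$ discoveries are possible, where $\gamma=\log(1-\alpha)/\log(1-\lambda)$. This exponent is exact when the distribution function has infinite slope at zero and lies above the asymptotically optimal rejection curve. If the critical values may depend on all earlier decisions, and the slope at zero is infinite, the largest number attainable with probability tending to one is $e^{\Theta(k)}$. For $\alpha<1/2$ we determine the constant in the exponent within a factor $4/(1-2\alpha)$. Under the same slope condition, the limitation disappears if the earlier $p$-values themselves may be used.

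AMS subject classifications: Primary 62J15; secondary 62L10

KEY WORDS: Alpha-investing, false discovery rate, fixed sequence, independence, lower bound, multiple testing, power.

## 1 Introduction

A fixed sequence procedure tests hypotheses in an order chosen in advance. In its simplest form it stops at the first acceptance, so one unlucky $p$-value can hide every later signal. A common remedy is to continue until the $k$th acceptance. Hommel and Kropf (2005) used this rule to control the familywise error rate, and Lynch et al. (2017) used it to control the FDR. Theorem 4.2 of the latter paper shows that the critical values

$$\alpha_i=\frac{(R_{i-1}+1)\alpha}{k+(i-k)\alpha}\tag{1}$$

control the FDR under independence, where $R_{i-1}$ is the number of earlier rejections. The choice of $k$ is studied there by simulation. Even with a perfect ordering, false null hypotheses are occasionally accepted, and $k$ such errors end the testing. It is therefore natural to ask how far an allowance of $k$ acceptances can be made to go.

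Several related methods are available. Farcomeni and Finos (2013) combine a constant critical value with a stopping boundary for the acceptances. Grandhi et al. (2026) enlarge the critical values (1) when $k$ equals the number of hypotheses. Their rejection-count rules, like (1) and the LOND rule of Javanmard and Montanari (2015), are non-decreasing in $R_{i-1}$. Their fallback rules use the whole sequence of earlier decisions, as do alpha-investing (Foster and Stine, 2008) and LORD (Javanmard and Montanari, 2018). SAFFRON (Ramdas et al., 2018) uses further information about the earlier $p$-values.

Existing power results address different questions. Javanmard and Montanari (2015, 2018) and Lei and Fithian (2016) study the rate or proportion of discoveries of particular procedures. Hao et al. (2026) prove a linear lower bound on missed discoveries when a long run of true null hypotheses comes first. We know of no earlier bound, valid over a class of FDR controlling procedures, on the number of discoveries before the $k$th acceptance.

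In this paper we show that the answer depends on what the critical values remember. Suppose the false null $p$-values are independent with a concave distribution function $F$, and $\lambda=F'(1-)\in(0,\alpha)$. The table gives the number of discoveries possible with high probability as $k\to\infty$. The upper bounds need no further assumption. The constructions need $F'(0+)=\infty$, and the one in the second row also needs condition (C2) of Section 2.

| Critical values | Discoveries | Theorem |
|---|---|---|
| Those in (1) | $O(k)$ | 3.1 |
| Best deterministic non-decreasing functions of $R_{i-1}$ | $k^{\log(1-\alpha)/\log(1-\lambda)+o(1)}$ | 3.2 |
| Best functions of the earlier decisions | $e^{\Theta(k)}$ | 4.1, 4.2 |
| Best functions of the earlier $p$-values | unlimited | 5.1 |

For example, take $\alpha=0.05$ and two-sided $z$-tests with mean about $3.03$, so that $\lambda=0.01$. The exponent in the second row is then about $5.10$. The third row lies between $e^{2.39k}$ and $e^{4.83k}$.

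Our main results are the exact exponent in the second row and the two bounds in the third. The procedure that attains exponential growth is an alpha-investing rule with the proportional stakes of Kelly (1956). Its FDR control follows from an argument of Ramdas et al. (2018); our contribution is its growth rate and its near optimality. The matching impossibility result uses a change of measure in the manner of Lai and Robbins (1985) and Lai (1998).

Section 2 gives the setting. Sections 3, 4 and 5 treat procedures based on rejection counts, on decisions and on $p$-values, respectively. Section 6 lists what remains open, and the Appendix contains the deferred proofs.

## 2 Preliminaries

Let $H_1,\dots,H_m$ be ordered null hypotheses with $p$-values $P_1,\dots,P_m$, and fix $\alpha\in(0,1)$ and a positive integer $k$.

**Definition 1** (Procedure stopping on the $k$th acceptance). For $i=1,2,\dots$, choose $\alpha_i\in[0,1]$ before seeing $P_i$. Reject $H_i$ if $P_i\le\alpha_i$, and accept it otherwise. Stop after the $k$th acceptance or after $H_m$, whichever comes first.

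All procedures in this paper have this form. Let $\tau$ be the number of hypotheses tested. Let $R_i$ and $A_i=i-R_i$ be the numbers of rejections and acceptances in the first $i$ tests. Write $R=R_\tau$, and let $V$ be the number of rejected true null hypotheses.

**Definition 2.** A *monotone count procedure* has $\alpha_i=a_i(R_{i-1})$ for deterministic non-decreasing functions $a_i$. A *decision-based procedure* lets $\alpha_i$ be any function of the first $i-1$ decisions and of auxiliary randomness independent of the data.

Every deterministic sequence of critical constants defines a monotone count procedure, and so does (1).

By *independence* we mean that the true null $p$-values are mutually independent, are independent of the false null $p$-values, and satisfy $\Pr(P_i\le t)\le t$ for all $t\in[0,1]$. A procedure *controls the FDR* if

$$\mathrm{FDR}=E\left(\frac{V}{\max(R,1)}\right)\le\alpha$$

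under every such distribution. It *controls the marginal FDR* (mFDR) if $E(V)\le\alpha E\{\max(R,1)\}$ under every such distribution.

Power is evaluated under the law $\Pr_F$ for which the $P_i$ are independent with distribution function $F$. Because testing is sequential, $\Pr_F(R\ge n)$ is also the probability of making at least $n$ discoveries within an initial run of at least $n+k$ such hypotheses, whatever follows that run. Throughout, $F$ is concave on $[0,1]$ and

$$0<\lambda:=F'(1-)<\alpha .$$

In particular, $1-F(t)\ge\lambda(1-t)$. The following conditions are assumed only where stated.

- **(C1)** $F(t)/t\to\infty$ as $t\downarrow0$.
- **(C2)** $F(t)>t/\{\alpha+(1-\alpha)t\}$ for $0<t<1$.

The right side of (C2) is the asymptotically optimal rejection curve of Finner et al. (2009). For two-sided $z$-tests with mean $\mu\ne0$, the function $F$ is concave, (C1) holds, and $\lambda=e^{-\mu^2/2}$. Our upper bounds allow a procedure to be tuned to $F$, $k$ and $m$.

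We use the following standard type of inequality, whose proof is in the Appendix.

**Lemma 2.1.** *Let $X_i,Y_i\in[0,U]$ be adapted to a filtration $(\mathcal F_i)$, with $E(X_i\mid\mathcal F_{i-1})\le E(Y_i\mid\mathcal F_{i-1})$. For $0<\epsilon\le1$ and $x>0$, with probability at least $1-e^{-\epsilon x/5}$,*

$$\sum_{j\le i}X_j\le(1+\epsilon)\sum_{j\le i}Y_j+xU\quad\text{for all }i.$$

Put $q_i=1-\alpha_i$ and $Q_i=q_1+\dots+q_i$. Under $\Pr_F$, a tested hypothesis $H_i$ is accepted with conditional probability at least $\lambda q_i$. Lemma 2.1 therefore gives

$$\Pr\nolimits_F\big(\lambda Q_i\le(1+\epsilon)A_i+x\ \text{ for all }i\le\tau\big)\ge1-e^{-\epsilon x/5}.\tag{2}$$

## 3 Procedures Based on Rejection Counts

### 3.1 The existing procedure

We first show that procedure (1) makes at most a constant number of discoveries per allowed acceptance.

**Theorem 3.1.** *For the critical values (1) and any*

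$$C>\frac{1-\alpha}{\alpha}\left\{\exp\left(\frac{\alpha}{\lambda(1-\alpha)}\right)-1\right\},$$

*we have $\Pr_F(R\ge Ck)\to0$ as $k\to\infty$, uniformly in $m$.*

Proof. Let $\kappa=k(1-\alpha)/\alpha$. Since $R_{i-1}+1\le i$, we have $q_i\ge\kappa/(\kappa+i)$. By the choice of $C$, there is an $\epsilon\in(0,1]$, free of $k$, such that $R\ge Ck$ implies

$$\lambda Q_\tau\ge\lambda\kappa\log(1+Ck/\kappa)-1\ge(1+3\epsilon)k-1 .$$

For large $k$ the right side exceeds $(1+\epsilon)A_\tau+\epsilon k$. By (2), this has probability at most $e^{-\epsilon^2k/5}$. ∎

### 3.2 The best monotone count procedure

Define

$$\gamma=\frac{\log(1-\alpha)}{\log(1-\lambda)}>1 .$$

**Theorem 3.2.** *Let $0<\delta<1$.*

*(i) For every $g>\gamma$ there is a constant $C=C(\alpha,\lambda,g,\delta)$ such that, for all $k$ and $m$, every monotone count procedure controlling the FDR satisfies*

$$\Pr\nolimits_F(R>Ck^{g})\le\delta .$$

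*(ii) Assume (C1) and (C2). For every $0<g<\gamma$ there are non-decreasing functions $a_i$, free of $k$ and $m$, for which the procedure controls the FDR for all $k$ and $m$ and satisfies*

$$\Pr\nolimits_F(R\ge k^{g})\ge1-\delta$$

*for all sufficiently large $k$ and all $m\ge k^g+k$.*

Proof of (i). We fix a typical run under $\Pr_F$ and show that FDR control forces $Q_i$ to grow polynomially along it.

*Step 1: constants.* Choose $\alpha_1\in(\alpha,1)$ and $\lambda_1\in(0,\lambda)$ such that

$$\rho=\frac1{1-\alpha_1},\qquad\sigma=\frac1{1-\lambda_1}$$

satisfy $\log\rho/\log\sigma\le g$. Note that $1<\sigma<\rho$. Choose $\xi\in(0,\rho-1)$ with $\alpha_2:=1-1/(\rho-\xi)>\alpha$, and put $\eta=1-\alpha/\alpha_2$. Choose $\epsilon\in(0,1]$ with $(1+\epsilon)^2\lambda_1<\lambda$, and then $x$ with $e^{-\epsilon x/5}<\min(\delta,\eta)$. Finally, choose $L>0$ such that

$$(1+\epsilon)\lambda_1y+x\le\frac{\lambda y-x}{1+\epsilon}\quad\text{for all }y\ge L.\tag{3}$$

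Fix any outcome in the event in (2). Denote its values of $\tau,A_i,q_i,Q_i$ by $n,\bar A_i,\bar q_i,\bar Q_i$, and regard these as constants. They satisfy

$$\bar A_i\ge\frac{\lambda\bar Q_i-x}{1+\epsilon}\quad(i\le n),\qquad\bar A_{n-1}<k,\qquad\bar Q_n\le\frac{2k+x}{\lambda}.\tag{4}$$

It suffices to prove that $n\le Ck^g$.

*Step 2: a second configuration.* Let $s\ge1$ be an integer with $s':=\lceil\rho s\rceil\le n$. Apply the same procedure when $H_1,\dots,H_s$ are false with $p$-values zero, and all later hypotheses are true with independent uniform $p$-values. Put

$$B_i=\#\{j:s<j\le i,\ P_j>1-\bar q_j\},$$

$$\mathcal E=\{B_i\le\bar A_i\text{ for }s\le i\le s'\}\cap\{B_{s'}\le\xi s\}.$$

We claim that on $\mathcal E$ the new run tests $H_i$ and has $A_i\le B_i$, for $s\le i\le s'$. This holds at $i=s$. If it holds at $i-1$, then $A_{i-1}\le\bar A_{i-1}<k$, so $H_i$ is tested. By monotonicity its critical value is at least $a_i(i-1-\bar A_{i-1})=1-\bar q_i$, and hence $A_i\le B_i$.

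On $\mathcal E$ the new run therefore makes at least $s'-\xi s$ rejections, of which exactly $s$ are correct. Thus $V/R\ge\alpha_2$ on $\mathcal E$, and FDR control gives

$$\Pr(\mathcal E)\le1-\eta.\tag{5}$$

*Step 3: two growth inequalities.* The event $\mathcal E$ contains $\{B_{s'}=0\}$, whose probability is at least $1-(\bar Q_{s'}-\bar Q_s)$. Hence

$$\bar Q_{s'}\ge\bar Q_s+\eta.\tag{6}$$

We also have

$$\bar Q_s\ge L\quad\Longrightarrow\quad\bar Q_{s'}>\min(\sigma\bar Q_s,\ \xi s).\tag{7}$$

To see this, suppose that $\bar Q_s\ge L$ and the conclusion fails. Then $\bar Q_i-\bar Q_s\le\lambda_1\bar Q_i$ for $s\le i\le s'$. By Lemma 2.1, (3) and (4), with probability greater than $1-\eta$ we have, for all these $i$,

$$B_i\le(1+\epsilon)(\bar Q_i-\bar Q_s)+x\le\frac{\lambda\bar Q_i-x}{1+\epsilon}\le\min(\bar A_i,\bar Q_i).$$

Since $\bar Q_{s'}\le\xi s$, these inequalities imply $\mathcal E$. This contradicts (5).

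*Step 4: iteration.* Put $s_0=1$ and $s_{j+1}=\lceil\rho s_j\rceil$, so that $\rho^j\le s_j\le\rho^{j+1}/(\rho-1)$. Let $J$ be the largest index with $s_J\le n$, and let $j_0=\lceil L/\eta\rceil$. If $J<j_0$, then $n$ is bounded by a constant.

Otherwise (6) gives $\bar Q_{s_{j_0}}\ge L$. Put $c=\min(L\sigma^{-j_0},\xi/\sigma)$. Since $\xi s_j\ge\xi\sigma^j$, induction with (7) gives $\bar Q_{s_j}\ge c\sigma^j$ for $j_0\le j\le J$. By (4), $\sigma^J\le(2k+x)/(c\lambda)$. Therefore

$$n<s_{J+1}\le\frac{\rho^2}{\rho-1}\,\sigma^{Jg}\le Ck^g .$$

Part (ii) is proved in the Appendix. ∎

**Remark 3.1.** The exponent has a simple explanation. By position $i$, a run under $F$ has used at least about $\lambda Q_i$ acceptances. A monotone count procedure must grant the same number to a run that begins with $s$ overwhelming signals and has used none. That run can pass through true null hypotheses until $Q_i-Q_s\approx\lambda Q_i$, and FDR control requires this to happen before $i$ exceeds $s/(1-\alpha)$. So $Q_i$ must grow by the factor $1/(1-\lambda)$ whenever $i$ grows by the factor $1/(1-\alpha)$.

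The proof uses FDR control only for perfectly ordered hypotheses. Knowing that the ordering is perfect would therefore not help.

## 4 Procedures Based on All Earlier Decisions

A rejection count does not record when the acceptances occurred. We now show that this information is worth an exponential number of discoveries, and no more. Define

$$\psi=\frac\alpha\lambda-1-\log\frac\alpha\lambda>0 .$$

### 4.1 A procedure with exponentially many discoveries

**Definition 3** (Proportional investing). Fix $\theta\in(0,1)$ and let $N=\lfloor\sqrt k\rfloor$.

1. For $i\le N$, use $\alpha_i=\alpha/(N+\alpha)$. Set $W_N=\alpha(R_N-1)^+$.
2. For $i>N$, use $\alpha_i=\theta W_{i-1}/(1+\theta W_{i-1})$. After a rejection, set $W_i=W_{i-1}+\alpha1_{\{R_{i-1}\ge1\}}$. After an acceptance, set $W_i=(1-\theta)W_{i-1}$.

**Theorem 4.1.**

*(i) The procedure in Definition 3 controls the FDR and the mFDR for all $k$, $m$ and $\theta$.*

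*(ii) Assume (C1) and let $\theta=1-\lambda/\alpha$. For every $0<c<\psi$, we have $\Pr_F(R\ge e^{ck})\to1$ as $k\to\infty$, provided that $m\ge e^{ck}+k$.*

The proof uses a variant of Theorem 1 of Ramdas et al. (2018), which is proved in the Appendix for completeness. In it, the critical values are defined for all $i\le m$ as if testing never stopped.

**Lemma 4.1.** *Suppose each $\alpha_i$ is a coordinatewise non-increasing function of $P_1,\dots,P_{i-1}$. Let $c_i\ge0$ and $t_i\in[0,1)$ be functions of the same variables with $\alpha_i\le c_i(1-t_i)$. If*

$$\sum_{i\le\tau}c_i1_{\{P_i>t_i\}}\le\alpha\max(R,1)\tag{8}$$

*always holds, then the procedure controls the FDR and the mFDR.*

Proof of Theorem 4.1. (i) Lowering $p$-values cannot decrease $W_N$ or $R_N$. The update of $(W,R)$ is non-decreasing in the previous pair and in the rejection indicator, and $\alpha_i$ increases with $W_{i-1}$. By induction, $\alpha_i$ is non-increasing in the earlier $p$-values.

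Take $t_i=\alpha_i$ and $c_i=\alpha_i/(1-\alpha_i)$. The terms of (8) with $i\le N$ total at most $\alpha$. The later terms, if any, total $\alpha(R-1)^+-W_\tau$, which is at most $\alpha(R-1)^+$. Thus (8) holds.

(ii) Fix $c'\in(c,\psi)$. When $W_{i-1}=w$, the acceptance probability is

$$p(w)=1-F\left(\frac{\theta w}{1+\theta w}\right),$$

and $wp(w)\to\lambda/\theta$ as $w\to\infty$. For $\eta>0$ put

$$\Lambda(w)=\{1-p(w)\}\left(1+\frac\alpha w\right)^{-\eta}+p(w)\left(\frac{e^{c'}}{1-\theta}\right)^{\eta}.$$

Then

$$\lim_{w\to\infty}w\{\Lambda(w)-1\}=-\eta\alpha+\frac\lambda\theta\left\{\left(\frac{e^{c'}}{1-\theta}\right)^\eta-1\right\}.$$

This limit vanishes at $\eta=0$. Its derivative there is $(\lambda/\theta)(c'-\psi)<0$, because $\psi=\theta\alpha/\lambda+\log(1-\theta)$. We can therefore fix $\eta>0$ and $w_0\ge1$ with $\Lambda(w)\le1$ for all $w\ge w_0$.

Condition on the first $N$ tests, suppose $W_N>w_0$, and define

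$$Z_i=\left(\frac{w_0\,e^{c'(A_i-A_N)}}{W_i}\right)^\eta,\qquad i\ge N .$$

Since $Z_i<1$ implies $W_i>w_0$, this process is a nonnegative supermartingale when stopped at the first time it is at least one. By Ville's inequality, it stays below one with conditional probability at least $1-(w_0/W_N)^\eta$.

The variable $R_N$ is binomial with mean $NF\{\alpha/(N+\alpha)\}$, which tends to infinity by (C1). Hence $W_N\to\infty$ in probability, and $Z$ stays below one with probability tending to one.

On that event, if the $k$th acceptance occurs, then $R\ge W_\tau>e^{c'(k-N)}\ge e^{ck}$ for large $k$. If it does not occur, then $R>m-k\ge e^{ck}$. ∎

**Remark 4.1.** Condition (C1) is used only to get started. If it fails, as it does for $t$-tests with fixed degrees of freedom, then $R_N$ has a Poisson limit with positive mean. The probability that $W_N\ge2w_0$ then stays bounded away from zero, and so does $\Pr_F(R\ge e^{ck})$. For monotone count procedures controlling the FDR, this probability tends to zero by Theorem 3.2(i).

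### 4.2 A bound for all decision-based procedures

Let

$$d(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b},\qquad\bar\psi=\inf_{\alpha<\pi<1}\ \frac{\alpha-\lambda}{\pi-\alpha}\cdot\frac{d(\lambda,\pi)}{\lambda}.$$

Let $\omega_k(c)$ be the supremum of $\Pr_F(R\ge e^{ck})$ over all $m$ and all decision-based procedures that stop on the $k$th acceptance and control the FDR. These procedures need not be monotone.

**Theorem 4.2.**

*(i) If $c>\bar\psi$, then $\limsup_{k\to\infty}\omega_k(c)<1$.*

*(ii) $\lim_{c\to\infty}\limsup_{k\to\infty}\omega_k(c)=\alpha$.*

*(iii) If mFDR control replaces FDR control in the definition of $\omega_k$, the conclusion of (i) holds for every $c>d(\lambda,\alpha)/\lambda$.*

To prove this, we regard $F$ as a mixture that already contains true null hypotheses. By concavity,

$$G(t)=\frac{F(t)-\lambda t}{1-\lambda}$$

is a distribution function with $G(t)\ge t$. Fix $\pi\in(\alpha,1)$. For real $s\ge0$, define a law $\Pr_s$ as follows. Independently for each $i$, the hypothesis $H_i$ is true with probability $\lambda$ if $i\le s$, and with probability $\pi$ if $i>s$. Its $p$-value is uniform if it is true, and has distribution function $G$ otherwise.

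Up to position $s$, the $p$-values have the same law as under $\Pr_F$. Conditioning on which hypotheses are true shows that FDR control and mFDR control each carry over to $\Pr_s$.

The next lemma, proved in the Appendix, shows that detecting the change at $s$ costs acceptances. Let $\nu$ be the measure with $\nu(\{i\})=\Pr_F(H_i\text{ is tested and accepted})$. Its total mass is at most $k$. Put $I=d(\lambda,\pi)/\lambda$.

**Lemma 4.2.** *For every decision-based procedure and $0\le s\le v$,*

$$d\big(\Pr\nolimits_F(\tau>v),\ \Pr\nolimits_s(\tau>v)\big)\le I\,\nu((s,v]).$$

Proof of Theorem 4.2. Write $n=e^{ck}$ and $\omega=\Pr_F(R\ge n)$, so that $\Pr_F(\tau>v)\ge\omega$ for $v<n$. Let $h$ be the binary entropy function. Since $d(a,b)\ge a\log(1/b)-h(a)$, Lemma 4.2 gives, when $\omega\ge1/2$ and $s\le v<n$,

$$\Pr\nolimits_s(\tau>v)\ge\exp\left\{-\frac{I\nu((s,v])+h(\omega)}{\omega}\right\}.\tag{9}$$

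Let $T_j$ be the number of true null hypotheses among the first $j$. Then $V\ge T_\tau-k$ and $\max(R,1)\le\tau$. For $j>s$,

$$E_s(T_j)/j\ge\lambda+(\pi-\lambda)(1-s/j).$$

By Hoeffding's inequality and a union bound, $E_s\{\sup_{j>s}|T_j-E_sT_j|/j\}\to0$ as $s\to\infty$, uniformly in $m$. Consequently, uniformly over $s\ge k^2$ and over procedures controlling the FDR,

$$
\begin{aligned}
\alpha+o(1)&\ge E_s\big[\{\lambda+(\pi-\lambda)(1-s/\tau)\}1_{\{\tau>s\}}\big]\\
&=\lambda\Pr\nolimits_s(\tau>s)+(\pi-\lambda)\int_0^\infty e^{-x}\Pr\nolimits_s(\tau>se^x)\,dx .
\end{aligned}\tag{10}
$$

We now average over the change point. Fix $L>0$, and let $\log s$ be uniform on $(2\log k,\ ck-L)$. A given index lies in $(s,se^x]$ only when $\log s$ lies in an interval of length $x$. So for $0\le x\le L$, the average of $\nu((s,se^x])$ is at most

$$\frac{kx}{ck-L-2\log k}=\frac xc+o(1).\tag{11}$$

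(i) Suppose $\omega\to1$ along a sequence of procedures with $k\to\infty$. By (9), (11) and Jensen's inequality, the average of $\Pr_s(\tau>se^x)$ is at least $e^{-Ix/c}-o(1)$, uniformly for $0\le x\le L$. Average (10), let $k\to\infty$, and then let $L\to\infty$. This yields

$$\alpha\ge\lambda+(\pi-\lambda)\frac{c}{c+I},\qquad\text{that is,}\qquad c\le\frac{\alpha-\lambda}{\pi-\alpha}\,I .$$

Since $\pi$ was arbitrary, $c\le\bar\psi$.

(ii) The first line of (10) gives $\alpha+o(1)\ge\pi(1-e^{-L})\Pr_s(\tau>se^L)$. By Lemma 4.2, Pinsker's inequality, Jensen's inequality and (11), the average of this probability is at least $\omega-\sqrt{IL/(2c)}-o(1)$. Hence

$$\limsup_{k\to\infty}\omega_k(c)\le\frac{\alpha}{\pi(1-e^{-L})}+\sqrt{\frac{IL}{2c}} .$$

Let $c\to\infty$, then $L\to\infty$ and $\pi\uparrow1$. For the reverse inequality, set all critical values to one with probability $\alpha$, and to zero otherwise. This procedure controls the FDR and shows that $\omega_k(c)\ge\alpha$.

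(iii) Take $s=0$. The event $\{\tau\ge i\}$ is independent of whether $H_i$ is true, so $E_0(T_\tau)=\pi E_0(\tau)$. Control of the mFDR gives $\pi E_0(\tau)-k\le\alpha E_0(\tau)$. By Markov's inequality,

$$\Pr\nolimits_0(\tau>n/2)\le\frac{2k}{(\pi-\alpha)n}.$$

If $\omega\to1$ along a sequence, comparison with (9) gives $c\le I$. Now let $\pi\downarrow\alpha$. ∎

**Remark 4.2.** The constants in Theorems 4.1 and 4.2 can be compared through

$$\lambda\psi=\int_\lambda^\alpha\frac{y-\lambda}{y}\,dy,\qquad d(\lambda,\pi)=\int_\lambda^\pi\frac{y-\lambda}{y(1-y)}\,dy .$$

These give $d(\lambda,\alpha)/\lambda\le\psi/(1-\alpha)$. Under (C1), proportional investing therefore attains at least the fraction $1-\alpha$ of the best exponent available to decision-based procedures controlling the mFDR.

For the FDR and $\alpha<1/2$, take $\pi=2\alpha-\lambda$ and substitute $y=2w-\lambda$. This gives

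$$\bar\psi\le\frac{4}{\lambda(1-2\alpha)}\int_\lambda^\alpha\frac{w-\lambda}{2w-\lambda}\,dw\le\frac{4\psi}{1-2\alpha}.$$

The two bounds also agree asymptotically when $\alpha\to0$ and $\lambda/\alpha\to0$. In that limit $\psi\sim\alpha/\lambda$. Taking $\pi=\sqrt\alpha$ and using $d(\lambda,\pi)\le-\log(1-\pi)$ gives $\bar\psi\le\{1+o(1)\}\alpha/\lambda$.

## 5 Procedures Based on the Earlier *p*-values

A decision-based procedure has to risk an acceptance in order to learn whether the signals have ended. A procedure that sees the $p$-values does not. The following example shows that the restriction in Theorem 4.2 cannot be removed. Its second stage counts large $p$-values, as SeqStep does (Barber and Candès, 2015).

**Theorem 5.1.** *Assume (C1). For every $\delta>0$ there are an integer $k$ and a procedure whose critical values depend on the earlier $p$-values such that, for every $m$, it controls the FDR and $\Pr_F(R>m-k)\ge1-\delta$.*

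Proof. Choose $t\in(0,1)$ with $1-F(t)<\alpha(1-t)$. Let $N=k-1$, and use $\alpha_i=\alpha/(N+\alpha)$ for $i\le N$. For $j\ge N$ put

$$Z_j=\alpha(R_N-1)^++\sum_{l=N+1}^j\left(\alpha-\frac{1_{\{P_l>t\}}}{1-t}\right).$$

For $i>N$, set $\alpha_i=1$ if $Z_j\ge1/(1-t)$ for all $N\le j<i$, and set $\alpha_i=0$ otherwise. These critical values are non-increasing in the earlier $p$-values.

Apply Lemma 4.1 with $(c_i,t_i)=(\alpha/N,\alpha_i)$ for $i\le N$, and $(c_i,t_i)=(\alpha_i/(1-t),t)$ for $i>N$. The first $N$ terms of (8) total at most $\alpha$. The later terms vanish unless some tested index has $\alpha_i=1$. If $i$ is the last such index, then $R_N\ge2$ and $Z_{i-1}\ge1/(1-t)$. The later terms then total at most

$$\alpha(R_N-1)+\alpha(i-1-N)\le\alpha(R-1).$$

Thus the FDR is controlled.

Under $\Pr_F$, the process $Z_j-Z_N$ is a random walk with positive drift, independent of $Z_N$. Its infimum over an infinite horizon is almost surely finite, with a law that does not depend on $N$. By (C1), $Z_N\to\infty$ in probability. For large $k$, therefore, every hypothesis after $H_N$ is rejected with probability at least $1-\delta$. ∎

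## 6 Concluding Remarks

Our results can be read as bounds on the choice of $k$. Under (C1) and (C2), making $n$ discoveries with high probability requires $k$ of order at least $n$ with the critical values (1). The best monotone count procedure needs $k=n^{1/\gamma+o(1)}$, and the best decision-based procedure needs $k$ of order $\log n$. These are statements about growth rates. We have not tuned the constructions for small $k$.

Three questions remain open. We have not found the exact constant in the exponent for decision-based procedures. We have not determined the rate for count procedures that are not monotone, although Theorem 4.2 applies to them. Finally, (C2) is sufficient for Theorem 3.2(ii), and we do not know the weakest condition that can replace it.

## Appendix

### A.1 Proof of Lemma 2.1

We may take $U=1$. Put $D_i=X_i-(1+\epsilon)Y_i$ and $a=\epsilon/5$. Then $aD_i\le1$ and $D_i^2\le X_i+4Y_i$. Since $e^y\le1+y+y^2$ for $y\le1$,

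$$E(e^{aD_i}\mid\mathcal F_{i-1})\le1+(5a^2-a\epsilon)E(Y_i\mid\mathcal F_{i-1})=1 .$$

Apply Ville's inequality to the supermartingale $\exp(a\sum_{j\le i}D_j)$. ∎

### A.2 Proof of Theorem 3.2 (ii)

The procedure releases its acceptances gradually as rejections accumulate. Its boundary grows like a power of the rejection count, matched to the critical values.

*Construction.* For $u>0$ and $t=1/(1+u)$, put

$$\phi(u)=\frac{1-F(t)}{uF(t)} .$$

This function is continuous, and (C2) says that $\phi<\alpha$. It tends to $\lambda$ as $u\to0$, and by (C1) it tends to $0$ as $u\to\infty$. Hence $\phi^*:=\sup\phi<\alpha$.

Choose $\beta\in(1/\gamma,1)$ with $\beta g<1$. Then $1-(1-\alpha)^\beta>\lambda$. Next choose $\beta_0\in(\beta,1)$, $\alpha_1\in(0,\alpha)$, $\epsilon\in(0,1]$ and $u_0>0$, in this order, such that $(1+2\epsilon)\alpha_1<\alpha$ and

$$
\begin{aligned}
(1+\epsilon)\phi^*&\le1-(1-\alpha_1)^{\beta_0},\\
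(1+\epsilon)\phi(u)&\le1-(1-\alpha_1)^{\beta}\qquad\text{for }u\le u_0 .
\end{aligned}\tag{12}
$$

Choose an integer $M$, and then $\zeta\in(0,\alpha_1/2]$, such that

$$(1+2\epsilon)\alpha_1+\frac1M+e^{-\epsilon^2\alpha_1M/5}+2\zeta M\le\alpha,\qquad e^{-\epsilon\alpha_1M/10}\le\frac\delta2.\tag{13}$$

For a constant $K$, let $x_0$ solve $Kx_0^{\beta_0-1}=u_0$, and define

$$u(x)=\begin{cases}Kx^{\beta_0-1},&0<x\le x_0,\\ u_0(x/x_0)^{\beta-1},&x>x_0,\end{cases}\qquad b(x)=\int_{(1-\alpha_1)x}^xu(y)\,dy .$$

The function $u$ is continuous and decreasing. Write $\mu_j=u(j)\phi(u(j))$. Take $K$ so large that

$$x_0\ge M,\qquad u(M)\ge1,\qquad\zeta K\ge M,\qquad\sum_{j\le M}\mu_j\le\frac{\delta\zeta K}2.\tag{14}$$

The last requirement can be met because $\phi(u)\to0$ as $u\to\infty$. Note that

$$b(M)\ge\alpha_1Mu(M)\ge\alpha_1K\ge2\zeta K.\tag{15}$$

Let $\beta(x)$ equal $\beta_0$ for $x\le x_0$, and $\beta$ otherwise. The function $y^{1-\beta(x)}u(y)$ is non-decreasing in $y\in(0,x]$. Therefore

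$$b'(x)=u(x)-(1-\alpha_1)u((1-\alpha_1)x)\ge u(x)\{1-(1-\alpha_1)^{\beta(x)}\}.$$

The right side is non-increasing in $x$, so (12) gives

$$b(j)-b(j-1)\ge(1+\epsilon)\mu_j,\qquad j\ge2.\tag{16}$$

Put $\ell(j)=\zeta K$ for $j\le M$, and $\ell(j)=b(j)$ for $j>M$. By (15) and (16), $\ell$ is non-decreasing. The critical values are

$$a_i(r)=\frac{1_{\{i-1-r\le\ell(r+1)\}}}{1+u(r+1)}.\tag{17}$$

They are non-decreasing in $r$ and do not involve $k$ or $m$.

*Control of the FDR.* Almost surely, no true null hypothesis is rejected at a zero critical value. If a true $H_i$ is among the first $M$ rejections, then $i\le\zeta K+M\le2\zeta K$ and $P_i\le1/u(M)\le M/K$. By a union bound, this happens with probability at most $2\zeta M$.

Consider a true $H_i$ tested with $j=R_{i-1}+1>M$ and $\alpha_i>0$. Let $X_i$ be $u(j)$ times its rejection indicator, and let $Y_i$ be its acceptance indicator. For all other $i$, put $X_i=Y_i=0$. In the first case, independence gives

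$$E(X_i\mid P_1,\dots,P_{i-1})\le\frac{u(j)}{1+u(j)}\le E(Y_i\mid P_1,\dots,P_{i-1}).$$

Apply Lemma 2.1 with $U=u(M)$ and $x=\epsilon\alpha_1M$. By (15), except with probability $e^{-\epsilon^2\alpha_1M/5}$,

$$\sum_{l\le i}X_l\le(1+\epsilon)A_i+\epsilon b(M)\quad\text{for all }i\le\tau .$$

Suppose that neither exceptional event occurs and that $V>0$. Let the last false rejection be the $j$th rejection overall, made at position $i$. Then $j>M$, and $A_i\le b(j)$ by (17). The $V$ false rejections have distinct ranks in $(M,j]$. Since $u$ is decreasing,

$$\int_{j-V+1}^ju(y)\,dy\le\sum_{l\le i}X_l\le(1+2\epsilon)b(j)\le\int_{j-(1+2\epsilon)\alpha_1j}^{j}u(y)\,dy .$$

It follows that $V-1\le(1+2\epsilon)\alpha_1j$, and so $V/R\le(1+2\epsilon)\alpha_1+1/M$. Adding the two exceptional probabilities and using (13) gives $\mathrm{FDR}\le\alpha$.

*Number of discoveries.* Consider an auxiliary run on infinitely many independent $p$-values with distribution function $F$. It omits the indicator in (17) and never stops. The expected number of acceptances before its $M$th rejection is $\sum_{j\le M}\mu_j$. By (14) and Markov's inequality, this number is at most $\zeta K$ with probability at least $1-\delta/2$.

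After the $M$th rejection, let $X_i$ be the acceptance indicator, and let $Y_i$ be $\mu_{R_{i-1}+1}$ times the rejection indicator. These have equal conditional means and are bounded by $u(M)$. Apply Lemma 2.1 with $x=\alpha_1M/2$, and use (13), (15) and (16). With probability at least $1-\delta$, the bound of the previous paragraph holds and, whenever $R_i\ge M$,

$$A_i\le\zeta K+\{b(R_i)-b(M)\}+b(M)/2\le b(R_i).$$

On this event the indicator in (17) always equals one, so the actual run agrees with the auxiliary run until it stops.

For all $y>0$ we have $u(y)\le u_0(y/x_0)^{\beta-1}$. Hence $b(x)\le Cx^\beta$, with $C$ free of $k$ and $m$. If the $k$th acceptance occurs and $k>\zeta K$, then $R\ge M$ and $k\le CR^\beta$. Since $\beta g<1$, this gives $R\ge k^g$ for large $k$. If the $k$th acceptance does not occur, then $R>m-k\ge k^g$. ∎

### A.3 Proof of Lemma 4.1

Each indicator $1_{\{P_i\le\alpha_i\}}$ is non-increasing in the $p$-values. Hence so are $\tau$ and $R$.

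Fix a true $H_i$ and condition on all other $p$-values. This fixes $\alpha_i$, $c_i$, $t_i$ and the event $\{i\le\tau\}$. The variable $Y=1/\max(R,1)$ is a non-decreasing function of $P_i$. Two applications of Chebyshev's association inequality give, conditionally,

$$E(Y1_{\{P_i\le\alpha_i\}})\le\alpha_iE(Y)\le c_i(1-t_i)E(Y)\le c_iE(Y1_{\{P_i>t_i\}}).$$

Multiply by $1_{\{i\le\tau\}}$, take expectations, sum over the true null hypotheses, and use (8). This proves FDR control. The same argument with $Y=1$ proves mFDR control. ∎

### A.4 Proof of Lemma 4.2

Consider a test at position $i>s$ with critical value $t$, and put $\Delta=G(t)-t\ge0$. The acceptance probabilities under $\Pr_F$ and $\Pr_s$ are

$$p=1-G(t)+\lambda\Delta,\qquad p'=1-G(t)+\pi\Delta .$$

Both decisions are mixtures of a sure acceptance, a sure rejection and a Bernoulli variable, with the same weights $1-G(t)$, $t$ and $\Delta$. The Bernoulli parameters are $\lambda$ and $\pi$. By joint convexity of relative entropy,

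$$d(p,p')\le\Delta\,d(\lambda,\pi)\le Ip .$$

Tests at positions $i\le s$ have the same conditional law under both measures, and the auxiliary randomness has the same law. Consider the record consisting of that randomness and the decisions up to position $\min(\lfloor v\rfloor,\tau)$. By the chain rule, the relative entropy of its law under $\Pr_F$ with respect to its law under $\Pr_s$ is at most

$$I\sum_{s<i\le v}E_F\big[1_{\{i\le\tau\}}\{1-F(\alpha_i)\}\big]=I\nu((s,v]).$$

The record determines whether $\tau>v$, so the data processing inequality completes the proof. ∎
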